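# Universal Domination of Just-Identified Two-Stage Least Squares Under Known First-Stage Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normal instrumental variables model with one instrument, known reduced-form covariance, and a first stage of known sign. We construct a closed-form estimator whose absolute error is stochastically smaller than that of two-stage least squares (2SLS) at every parameter value. The estimator has a finite mean. Under strong instruments it is first-order equivalent to 2SLS and improves on it at second order. We also bound the scope for further improvement. No non-randomized estimator that dominates 2SLS in this sense is unbiased, and none has tail probabilities asymptotically below half of ours at any parameter value. Such domination is impossible if the sign is unknown, or if performance is evaluated conditional on a correctly signed first-stage estimate. A version of the domination result holds asymptotically with non-normal errors and an estimated covariance matrix.

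## 1 Introduction

Andrews and Armstrong (2017), henceforth AA, show that a researcher who knows the sign of the first stage can estimate an instrumental variables (IV) coefficient without bias. With one instrument they also find, by simulation, that their estimator tends to be closer to the truth than 2SLS. Its median absolute error is smaller at every parameter value they examine, although the ranking does not hold at all percentiles. This leaves open whether the sign can buy an improvement on 2SLS that has no exceptions.

This paper shows that it can, in AA's normal model with one instrument and known covariance. After a standard orthogonalization, 2SLS is a ratio whose denominator is the first-stage t-statistic $X$. AA's estimator replaces $X$ by the *mean* of a standard normal variable truncated to $(X,\infty)$. We use the *median* instead. For every parameter value with the assumed sign and every $t>0$, the resulting estimator is strictly more likely than 2SLS to fall within $t$ of the truth. It involves no tuning parameter and needs no bound on instrument strength or endogeneity.

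We then ask how much more is possible for a non-randomized estimator that is never less concentrated than 2SLS. Such an estimator cannot be unbiased, so the exceptions that AA find are a necessary cost of unbiasedness. Its tails cannot be asymptotically thinner than ours by more than a factor of two, and cannot be thinner at all in the absence of endogeneity. If it is linear in the orthogonalized reduced form, with a positive and nonincreasing weight, then it is our estimator. Finally, if the first stage may have either sign, the only such estimator is 2SLS itself.

The remainder of this section describes the criterion, the model and earlier work. Section 2 introduces the estimator, Section 3 gives the lower bounds and impossibility results, and Section 4 discusses implementation. Proofs are in Appendix A, and Appendix B treats non-normal errors and unknown variance.

### 1.1 Comparing Estimators Without Moments

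Just-identified 2SLS has no mean, so even a constant beats it under squared or absolute error loss. An informative comparison must look at the distribution of the error. We say that $\hat\beta$ is *at least as concentrated as* 2SLS at a parameter value if

$$
P\big(|\hat\beta-\beta|\le t\big)\ \ge\ P\big(|\hat\beta_{2SLS}-\beta|\le t\big)\qquad\text{for all }t>0. \tag{1}
$$

Equivalently, $E\,\ell(|\hat\beta-\beta|)\le E\,\ell(|\hat\beta_{2SLS}-\beta|)$ for every nonnegative nondecreasing loss $\ell$. When (1) holds at all parameter values and is sometimes strict, $\hat\beta$ *universally dominates* 2SLS in the terminology of Hwang (1985).

### 1.2 Setting

As in AA, we observe reduced-form and first-stage coefficient estimates

$$
\xi=\begin{pmatrix}\xi_1\\ \xi_2\end{pmatrix}\sim N\left(\begin{pmatrix}\pi\beta\\ \pi\end{pmatrix},\Sigma\right),\qquad \Sigma=\begin{pmatrix}\sigma_1^2&\sigma_{12}\\ \sigma_{12}&\sigma_2^2\end{pmatrix},
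$$

where $\Sigma$ is known and positive definite. This is the limiting model under the weak-instrument sequences of Staiger and Stock (1997). Except in Section 3.4, the parameter space is $\pi>0$, $\beta\in\mathbb R$. An estimator is a real-valued measurable function of $\xi$, which may depend on $\Sigma$. In particular, all estimators are non-randomized.

Let $\beta_0=\sigma_{12}/\sigma_2^2$ and $\omega^2=\sigma_1^2-\sigma_{12}^2/\sigma_2^2$, and define

$$
X=\frac{\xi_2}{\sigma_2},\qquad D=\frac{\xi_1-\beta_0\xi_2}{\omega},\qquad \mu=\frac{\pi}{\sigma_2},\qquad b=\frac{\sigma_2(\beta-\beta_0)}{\omega}.
$$

Then $X\sim N(\mu,1)$ and $D\sim N(\mu b,1)$ are independent. The first-stage F-statistic is $X^2$, with mean $1+\mu^2$. The case $\beta=\beta_0$ is that of no endogeneity, in the sense that $\xi_1-\beta\xi_2$ is uncorrelated with $\xi_2$.

An estimator $\hat\beta$ corresponds to the estimator $\hat b=\sigma_2(\hat\beta-\beta_0)/\omega$ of $b$, and (1) is unaffected by this change of units. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$ and $\lambda=\phi/\bar\Phi$. The 2SLS estimator, AA's unbiased estimator, and the Fuller (1977) estimator with constant one are

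$$
\hat b_{2SLS}=\frac DX,\qquad \hat b_U=\frac{D}{\lambda(X)},\qquad \hat b_{FULL}=\frac{DX}{1+X^2}.
$$

### 1.3 Related Literature

The closest work is AA, from which we take the model, the orthogonalization, and the idea of using the sign by modifying only the denominator. Their concentration comparisons are numerical. Hirano and Porter (2015) show that unbiased estimation is impossible without a restriction on the first stage. Angrist and Kolesár (2024) show that discarding samples with a wrongly signed first stage roughly halves the median bias of 2SLS, and that AA's estimator is biased conditional on such screening.

Other comparisons with 2SLS fix a criterion. Spiess (2017) reduces bias with at least four instruments. Andrews and Mikusheva (2024) prove non-constructively that GMM is inadmissible under bounded, uniformly convex loss when identification strength is bounded. Andrews and Mikusheva (2026) give explicit estimators with lower mean squared error than 2SLS when there are at least three instruments. They also derive a necessary condition for domination by sending the first stage to zero, and our Lemma 3.1 uses the same kind of limit. None of these papers needs a sign restriction, and none ranks the full distribution of absolute error. Probabilities of concentration have long been used to compare IV estimators numerically and through expansions, as in Anderson, Kunitomo and Sawa (1982). We know of no earlier proof that 2SLS is universally dominated.

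For normal means, universal domination is studied by Hwang (1985) and Brown and Hwang (1989). Kelly (1989) shows that imposing correct order restrictions makes absolute errors stochastically smaller. A better estimate of a denominator need not give a better ratio, however, since the denominator also scales the noise in the numerator. Our proof has to control both effects at once.

## 2 A Dominating Estimator

### 2.1 Estimation of a Positive Normal Mean

Define

$$
h(x)=\Phi^{-1}\left(\frac{1+\Phi(x)}{2}\right),\qquad\text{so that}\qquad \bar\Phi(h(x))=\tfrac12\bar\Phi(x). \tag{2}
$$

This is the median of a standard normal variable conditioned to exceed $x$, while $\lambda(x)$ is its mean. Equivalently, $h(X)$ is the positive t-statistic whose two-sided p-value equals the one-sided p-value of $X$. In particular, $h(X)$ and $|X|$ have the same distribution when $\mu=0$. For $\mu>0$, $h(X)$ is stochastically both farther from zero and closer to $\mu$ than $X$ is.

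**Lemma 2.1.** *Let $X\sim N(\mu,1)$ with $\mu>0$, and let $H=h(X)$. Then:*

*(i) $P(H>y)>P(|X|>y)$ for all $y>0$;*

*(ii) the density of $H$ strictly exceeds that of $X$ on $[\mu,\infty)$;*

*(iii) $P(|H-\mu|\le s)>P(|X-\mu|\le s)$ for all $s>0$.*

### 2.2 Estimation of $\beta$

Our estimator is $\hat b_M=D/h(X)$. In the original units,

$$
\hat\beta_M=\frac{\xi_1-\beta_0\xi_2}{\sigma_2\,h(\xi_2/\sigma_2)}+\beta_0. \tag{3}
$$

**Theorem 2.1.** *For every $\pi>0$, $\beta\in\mathbb R$ and $t>0$,*

$$
P\big(|\hat\beta_M-\beta|\le t\big)>P\big(|\hat\beta_{2SLS}-\beta|\le t\big).
$$

*Moreover, $E|\hat\beta_M|<\infty$.*

To see the role of Lemma 2.1, write $D=\mu b+N$, where $N$ is standard normal and independent of $X$. Dividing $D$ by a number $x$ gives the error

$$
\frac Dx-b=\frac{N+b(\mu-x)}{x}. \tag{4}
$$

Its absolute value becomes stochastically smaller when $x$ moves both away from zero and toward $\mu$. The proof shows that the three parts of Lemma 2.1 suffice to order the expectations of every continuous criterion with this monotonicity.

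Equation (4) also shows that the naive estimator $D/|X|$ satisfies (1). That improvement is slight: $D/|X|$ has no mean, gains nothing when $\beta=\beta_0$, and differs from 2SLS only with probability $\Phi(-\mu)$. By contrast, $\hat\beta_M$ has a mean and improves strictly everywhere, and we show below that its gain is of order $\mu^{-2}$.

The theorem extends to several outcomes that share a first stage, such as impulse responses at different horizons. Let $\xi_1$ and $\beta$ be $m$-vectors, let $\beta_0=\operatorname{Cov}(\xi_1,\xi_2)/\sigma_2^2$, and define $\hat\beta_M$ by (3).

**Corollary 2.1.** *In the model with $m$ outcomes, for every $\pi>0$, $\beta\in\mathbb R^m$, and compact convex set $C=-C$ with nonempty interior,*

$$
P(\hat\beta_M-\beta\in C)>P(\hat\beta_{2SLS}-\beta\in C).
$$

### 2.3 Size of the Gain When $\pi$ is Large

Let $a=\log2$, $\sigma_\varepsilon^2=\operatorname{Var}(\xi_1-\beta\xi_2)$ and $\rho=\operatorname{Corr}(\xi_1-\beta\xi_2,\xi_2)$. The usual asymptotic standard deviation of 2SLS is $\sigma_\varepsilon/\pi$.

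**Theorem 2.2.** *Fix $\beta$, $\Sigma$ and $z>0$, and let $\pi\to\infty$. Then $\pi(\hat\beta_M-\hat\beta_{2SLS})\to_p0$, and*

$$
P\Big(|\hat\beta_M-\beta|\le \frac{z\sigma_\varepsilon}{\pi}\Big)-P\Big(|\hat\beta_{2SLS}-\beta|\le \frac{z\sigma_\varepsilon}{\pi}\Big)=\frac{z\phi(z)}{\mu^2}\;a\big\{2+\rho^2(2z^2-a)\big\}+O(\mu^{-3}).
$$

For comparison, raising $\mu^2$ by one while holding the interval fixed adds about $z\phi(z)/\mu^2$ to the normal approximation of the second probability. To this order, switching to $\hat\beta_M$ is therefore worth at least $2a-a^2\approx0.9$ points of the expected first-stage F-statistic. It is worth about $1.4$ points when $\rho=0$.

## 3 Limits on Further Improvement

Let $\mathcal D$ be the class of estimators that satisfy (1) for all $\pi>0$ and $\beta\in\mathbb R$.

### 3.1 Unbiasedness

Although $\pi=0$ is outside the parameter space, membership in $\mathcal D$ determines an estimator's distribution there.

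**Lemma 3.1.** *If $\hat\beta\in\mathcal D$, then $\hat b$ is standard Cauchy when $X$ and $D$ are independent standard normal variables.*

**Theorem 3.1.** *No estimator in $\mathcal D$ is unbiased over the parameter space. In particular, $\hat\beta_U\notin\mathcal D$. Also, $\hat\beta_{FULL}\notin\mathcal D$.*

The proof also locates the exceptions in AA's simulations: $\hat\beta_U$ can violate the inequality in (1) only at radii $t<|\beta-\beta_0|$.

### 3.2 A Lower Bound on Tail Probabilities

The next result gives the rate at which $\hat\beta_M$ reduces the chance of large errors. It also shows that no member of $\mathcal D$ attains a better rate, even at a single parameter value.

**Theorem 3.2.** *Fix $\pi>0$ and $\beta\in\mathbb R$. As $t\to\infty$,*

$$
\frac{P(|\hat\beta_M-\beta|>t)}{P(|\hat\beta_{2SLS}-\beta|>t)}\sim\exp\big(-\mu\sqrt{2\log t}\,\big).
$$

*For every $\hat\beta\in\mathcal D$,*

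$$
\liminf_{t\to\infty}\frac{P(|\hat\beta-\beta|>t)}{P(|\hat\beta_M-\beta|>t)}\ \ge\ \begin{cases}1&\text{if }\beta=\beta_0,\\ 1/2&\text{if }\beta\ne\beta_0.\end{cases}
$$

*Consequently, $E|\hat\beta|^{1+\epsilon}=\infty$ for every $\hat\beta\in\mathcal D$ and $\epsilon>0$.*

AA obtain the same ceiling on moments for unbiased estimators. By Theorem 3.1, the two results concern disjoint classes.

### 3.3 Optimality Among Linear Estimators

Call an estimator *linear* if $\hat b=D\,w(X)$ for some measurable real function $w$. The 2SLS, Fuller and unbiased estimators are all linear, as is $\hat\beta_M$.

**Theorem 3.3.** *Let $\hat\beta$ be linear with weight $w$.*

*(a) If $\hat\beta\in\mathcal D$ and $w$ is positive and nonincreasing, then $w=1/h$ almost everywhere.*

*(b) If $\hat\beta\in\mathcal D$, then at $\beta=\beta_0$ we have $P(|\hat\beta-\beta|\le t)\le P(|\hat\beta_M-\beta|\le t)$ for all $\pi>0$ and $t>0$. The inequality is strict unless $|w|=1/h$ almost everywhere.*

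*(c) If $\hat\beta$ is at least as concentrated as $\hat\beta_M$ at every parameter value, then $w=1/h$ almost everywhere.*

Thus the median in (2) cannot be replaced by any other quantile, and no linear estimator universally dominates $\hat\beta_M$.

### 3.4 The Role of the Sign Restriction

**Theorem 3.4.** *Fix $\epsilon>0$ and $c\ge0$, and let $\hat\beta$ be any estimator.*

*(a) If (1) holds for all $\beta\in\mathbb R$ and $0<|\pi|<\epsilon$, then $\hat\beta=\hat\beta_{2SLS}$ almost everywhere.*

*(b) If (1), with both probabilities conditional on $X>c$, holds for all $\beta\in\mathbb R$ and $0<\pi<\epsilon$, then $\hat\beta=\hat\beta_{2SLS}$ almost everywhere on $\{X>c\}$.*

Part (a) shows that allowing arbitrarily small first stages of the wrong sign rules out universal domination. Part (b) covers the screening rules studied by Angrist and Kolesár (2024). If an estimate is reported only after passing such a screen, 2SLS cannot be universally improved among the reported estimates. The guarantee in Theorem 2.1, like AA's unbiasedness, is therefore an unconditional one.

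## 4 Implementation

Sign the instrument so that the assumed first stage is positive, and compute $X$ and $\beta_0$ from an estimate of $\Sigma$. Then

$$
\hat\beta_M=\beta_0+\frac{X}{h(X)}\big(\hat\beta_{2SLS}-\beta_0\big).
$$

When $X>0$, the estimate lies between 2SLS and AA's estimate. The table compares the denominators.

| $X$ (2SLS) | −1 | 0 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| $h(X)$ (this paper) | 0.20 | 0.67 | 1.41 | 2.28 | 3.21 | 5.13 |
| $\lambda(X)$ (unbiased) | 0.29 | 0.80 | 1.53 | 2.37 | 3.28 | 5.19 |

As an illustration, specification I of AA's Table 1 has $X^2=3.67$, with 2SLS, Fuller and unbiased estimates of 3.48, 3.17 and 3.24. The identity $\hat\beta_{2SLS}-\beta_0=(1+X^2)(\hat\beta_{2SLS}-\hat\beta_{FULL})$ recovers $\beta_0$ from these rounded figures, and gives $\hat\beta_M\approx3.29$.

## 5 Conclusion

In the just-identified normal model with known covariance, knowing the sign of the first stage allows an improvement on 2SLS at every quantile of absolute error and every parameter value. The same information allows unbiased estimation, but no non-randomized estimator achieves both. We have not determined whether a nonlinear estimator can universally dominate $\hat\beta_M$, whether the constant $1/2$ in Theorem 3.2 is sharp, or whether gains of comparable size are available in over-identified models.

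## Appendix A: Proofs

We work in the standardized units of Section 1.2. Let $P^{\mu,\theta}$ be the law under which $X\sim N(\mu,1)$ and $D\sim N(\theta,1)$ are independent, so that the model has $\theta=\mu b$.

We use the Neyman–Pearson lemma in the following form. If $P^{0,\theta}(A)=p\in(0,1)$ and $\mu>0$, then

$$
\Phi\big(\Phi^{-1}(p)-\mu\big)\le P^{\mu,\theta}(A)\le\Phi\big(\Phi^{-1}(p)+\mu\big). \tag{5}
$$

The upper bound is attained if and only if $A=\{X>-\Phi^{-1}(p)\}$ up to a null set.

### A.1 Properties of $h$

The function $h$ is a smooth increasing bijection from $\mathbb R$ to $(0,\infty)$. Let $g$ be its inverse, and let $\Delta(y)=y-g(y)$ for $y>0$.

**Lemma A.1.**

*(a) $\max(x,0)<h(x)<\lambda(x)$ for all $x$.*

*(b) $\Delta$ is positive and strictly decreasing, $\Delta(0+)=\infty$, and $y\Delta(y)<a$.*

*(c) The function $\kappa=-\Delta'/\Delta$ is positive and strictly decreasing.*

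*(d) For $x>0$, $\ 0<a/x-\{h(x)-x\}<2a/x^3$.*

*Proof.* Let $Y$ be standard normal conditioned to exceed $x$. Then $EY=\lambda(x)>x$ and $\operatorname{Var}(Y)=1-\lambda'(x)>0$, where $\lambda'(x)=\lambda(x)\{\lambda(x)-x\}$. Hence $0<\lambda'<1$, and

$$
r(x)=\lambda(x)-x=(\log\lambda)'(x)
$$

is positive and strictly decreasing. Since $\lambda r<1$, we also have $\lambda(x)<x+1/x$ for $x>0$. Since $\lambda=-(\log\bar\Phi)'$, definition (2) says that

$$
\int_x^{h(x)}\lambda(s)\,ds=a. \tag{6}
$$

(a) The lower bound follows from (2). Put $y=h(x)>0$, the median of $Y$. Because $\phi(y+s)<\phi(y-s)$ for $s>0$, we have $P(Y>y+s)>P(Y<y-s)$ for $0<s\le y-x$. For larger $s$ the right side is zero. Integrating over $s$ gives $EY>y$.

(b) Positivity follows from (a), and $g(0+)=-\infty$. Differentiating (6) gives $g'(y)=\lambda(y)/\lambda(g(y))>1$, so $\Delta'<0$. By (6) and (a), $a>\Delta(y)\lambda(g(y))>\Delta(y)\,y$.

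(c) Let $\bar r(y)=\int_0^1r\big((1-s)g(y)+sy\big)\,ds$, which is positive and strictly decreasing. Then

$$
-\Delta'(y)=\frac{\lambda(y)}{\lambda(g(y))}-1=e^{\Delta(y)\bar r(y)}-1,\qquad\text{so}\qquad \kappa(y)=\int_0^{\bar r(y)}e^{s\Delta(y)}\,ds.
$$

Both the upper limit and the integrand decrease in $y$.

(d) Let $\eta=h(x)-x$. By (6), $x\eta<a$. Also $a<\eta\lambda(x+\eta)<\eta(x+\eta+1/x)<\eta(x+2/x)$. Thus $ax/(x^2+2)<\eta<a/x$, which gives the claim. ∎

**Proof of Lemma 2.1.** The events $\{H>y\}=\{X>g(y)\}$ and $\{|X|>y\}$ have equal probability when $\mu=0$. Part (i) therefore follows from (5).

Differentiating $\bar\Phi(g(y))=2\bar\Phi(y)$ gives $\phi(g(y))g'(y)=2\phi(y)$. The density of $H$ at $y>0$ is thus

$$
\phi(g(y)-\mu)\,g'(y)=2e^{-\mu\Delta(y)}\phi(y-\mu).
$$

For $y\ge\mu$, Lemma A.1(b) gives $\mu\Delta(y)<\log2$. This proves (ii).

For (iii), define $p_\pm(w)=e^{-\mu\Delta(\mu\pm w)}$ for $w\ge0$, with $p_-(w)=0$ for $w\ge\mu$. Let $J=p_++p_-$. Then

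$$
\Gamma(s):=P(|H-\mu|\le s)-P(|X-\mu|\le s)=2\int_0^s\{J(w)-1\}\phi(w)\,dw.
$$

The function $J$ is continuous, $J(0)>1$ by (ii), and $J(w)<1$ for $w\ge\mu$.

Suppose that $J(w)=1$ at some $w\in(0,\mu)$, and put $p=p_-(w)$. Since $p_-(w)<p_+(w)=1-p$, we have $p<1/2$. Using $-\mu\Delta'=\kappa\cdot\mu\Delta$,

$$
J'(w)=\kappa(\mu+w)\,(1-p)\log\frac1{1-p}-\kappa(\mu-w)\,p\log\frac1p.
$$

The function $-p\log p+(1-p)\log(1-p)$ is strictly concave on $(0,1/2)$ and vanishes at both endpoints, so it is positive in between. Together with Lemma A.1(c), this gives $J'(w)<0$.

Every zero of $J-1$ is therefore a strict downcrossing, so there is exactly one. Hence $\Gamma$ first strictly increases and then strictly decreases. Since $\Gamma(0)=\Gamma(\infty)=0$, it is positive on $(0,\infty)$. ∎

### A.2 Domination

**Proof of Theorem 2.1.** Fix $\mu>0$, $b$ and $t>0$, and let

$$
Q(x)=P\big(|N+b(\mu-x)|\le t|x|\big).
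$$

By (4) and independence, we must show that $EQ(H)>EQ(X)$.

The function $Q$ is continuous and takes values in $[0,1]$, with $Q(0)=0$ and $Q(\mu)>0$. Since $N$ is symmetric and unimodal, $Q(x')\ge Q(x)$ whenever $|x'|\ge|x|$ and $|x'-\mu|\le|x-\mu|$. As $|x|\ge\mu-|x-\mu|$, this implies

$$
Q(x')\ge Q(x)\qquad\text{for all }x'\in\big[\,|x|,\ \mu+|x-\mu|\,\big]. \tag{7}
$$

We use no other properties of $Q$.

Fix $q\in(0,\sup Q)$ and let $A=\{x:Q(x)>q\}$. This set is open and bounded away from zero, and it meets $(0,\infty)$ by (7). Write $A\cap(0,\infty)$ as the disjoint union of its countably many connected components $I=(u,v)$, where $0<u<v\le\infty$. Property (7) has two consequences.

- If $u<\mu$, then $v\ge2\mu-u$. Indeed, $[x,2\mu-x]\subset I$ for every $x\in I$ with $x<\mu$.
- If $x\in A$ is negative, then $[-x,2\mu-x]$ lies in a single component $I$. Hence $x$ belongs to $I^-=\{x:2\mu-v<x<-u\}$.

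It follows that $P(X\in A)\le\sum_IP(X\in I\cup I^-)$, while $P(H\in A)=\sum_IP(H\in I)$. We claim that for each component,

$$
P(H\in I)>P(X\in I\cup I^-). \tag{8}
$$

*Case 1: $v\le u+2\mu$ and $u\ge\mu$.* Here $I^-$ is empty, and (8) follows from Lemma 2.1(ii).

*Case 2: $v\le u+2\mu$ and $u<\mu$.* Again $I^-$ is empty. Split $I$ into $(u,2\mu-u)$ and the possibly empty interval $[2\mu-u,v)$. Lemma 2.1(iii) applies to the first piece and Lemma 2.1(ii) to the second.

*Case 3: $v>u+2\mu$.* Here $\{x:|x-\mu|\ge v-\mu\}$ is contained in $\{x:|x|>u\}$, and the difference of these sets is $I\cup I^-$. Since $H>0$ and $v>2\mu$, Lemma 2.1(i) and (iii) give

$$
\begin{aligned}
P(H\in I)&=P(H>u)-P(|H-\mu|\ge v-\mu)\\
&>P(|X|>u)-P(|X-\mu|\ge v-\mu)=P(X\in I\cup I^-).
\end{aligned}
$$

If $v=\infty$, both subtracted terms are zero.

This proves (8). Thus $P(Q(H)>q)>P(Q(X)>q)$ for every $q\in(0,\sup Q)$, and integrating over $q$ gives $EQ(H)>EQ(X)$.

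For the mean, note that $\Phi(x)=2\Phi(h(x))-1\le2\phi(0)h(x)$. Therefore

$$
E\frac1H\le2\phi(0)\int\frac{\phi(x-\mu)}{\Phi(x)}\,dx=2\phi(\mu)\int\lambda(-x)e^{\mu x}\,dx.
$$

The integral is finite because $\lambda(-x)\le1+|x|$ for $x\le0$ and $\lambda(-x)\le2\phi(x)$ for $x\ge0$. Hence $E|\hat b_M|=E|D|\,E(1/H)<\infty$. ∎

**Proof of Corollary 2.1.** Standardize $\xi_1-\beta_0\xi_2$ by the inverse square root of its covariance matrix. Then (4) holds with $N\sim N(0,I_m)$ and $b\in\mathbb R^m$, and $C$ is replaced by an invertible linear image, which has the same properties. Set

$$
Q(x)=P\big(N+(\mu-x)b\in|x|C\big).
$$

This function is continuous, with $Q(0)=0$ and $Q(\mu)>0$. Anderson (1955) shows that $P(N+sb\in B)$ is nonincreasing in $|s|$ for any convex set $B=-B$. Since $|x|C$ increases with $|x|$, property (7) holds, and the preceding proof applies. ∎

**Proof of Theorem 2.2.** Let $\eta=h(X)-X$ and $V=X-\mu$. By Lemma A.1(d),

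$$
\hat b_M-\hat b_{2SLS}=-\frac{\eta}{H}\,\hat b_{2SLS}=O_p(\mu^{-2}),
$$

which proves the first claim.

Put $s=\sqrt{1+b^2}$. Then $\sigma_\varepsilon=\omega s$ and $\rho^2=b^2/s^2$, and the radius in standardized units is $t=zs/\mu$. For $v>-\mu$ we have $Q(\mu+v)=f(v)$, where

$$
f(v)=\Phi\big(zs+(b+t)v\big)+\Phi\big(zs-(b-t)v\big)-1.
$$

The first three derivatives of $f$ are bounded on $\mathbb R$, uniformly in $\mu\ge1$. On the event $|V|\le\mu/2$, Lemma A.1(d) gives

$$
\eta=O(\mu^{-1}),\qquad \eta=\frac a\mu-\frac{aV}{\mu^2}+O\Big(\frac{1+V^2}{\mu^3}\Big).
$$

The complementary event contributes exponentially small terms. A Taylor expansion and the identity $E[Vf'(V)]=Ef''(V)$ now yield

$$
EQ(H)-EQ(X)=\frac a\mu Ef'(V)+\frac{a^2/2-a}{\mu^2}Ef''(V)+O(\mu^{-3}). \tag{9}
$$

With $s_\pm=\sqrt{1+(b\pm t)^2}$,

$$
Ef(V+w)=\Phi\Big(\frac{zs+(b+t)w}{s_+}\Big)+\Phi\Big(\frac{zs-(b-t)w}{s_-}\Big)-1.
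$$

Let $\psi(c)=c(1+c^2)^{-1/2}\phi\big(zs(1+c^2)^{-1/2}\big)$, so that $\psi'(b)=\phi(z)(1+b^2z^2)/s^3$. Differentiating the last display at $w=0$ gives

$$
Ef'(V)=\psi(b+t)-\psi(b-t)=\frac{2z\phi(z)}{\mu}\big(1-\rho^2+\rho^2z^2\big)+O(\mu^{-2}),
$$

$$
Ef''(V)=-2\rho^2z\phi(z)+O(\mu^{-1}).
$$

Substituting into (9) completes the proof. ∎

### A.3 Lower Bounds and Impossibility Results

**Proof of Lemma 3.1.** Fix $b$ and $t$, and let $\mu\downarrow0$ in (1). Since $P^{\mu,\mu b}\to P^{0,0}$ in total variation,

$$
P^{0,0}(\hat b\in I)\ge P^{0,0}(D/X\in I)
$$

for every interval $I=[b-t,b+t]$. Taking increasing unions extends this to both $(-\infty,c]$ and $(c,\infty)$. These sets are complementary, so equality holds. Finally, $D/X$ is standard Cauchy under $P^{0,0}$. ∎

**Proof of Theorem 3.1.** By Theorem 2.1 of AA, any non-randomized estimator that is unbiased for all $\pi>0$ and $\beta\in\mathbb R$ equals $\hat\beta_U$ almost everywhere. By Lemma A.1(a), $|\hat b_U|<|\hat b_M|$ almost surely. Since $\hat b_M$ is standard Cauchy under $P^{0,0}$, $\hat b_U$ is not. Neither is $\hat b_{FULL}$, since $|\hat b_{FULL}|\le|D|/2$. Lemma 3.1 gives the result.

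For the remark after the theorem, note that $Q(x)=\Phi((t+b)x-b\mu)+\Phi((t-b)x+b\mu)-1$ for $x>0$. This is increasing in $x$ when $t\ge|b|$, in which case $EQ(\lambda(X))\ge EQ(H)>EQ(X)$. ∎

**Proof of Theorem 3.2.** Let $\theta=\mu b$, and define

$$
\Psi(p)=\Phi\big(\Phi^{-1}(p)-\mu\big),\qquad c_t=t^{-1}e^{-\mu\sqrt{2\log t}},\qquad K=2\phi(\mu)\,E|N+\theta|.
$$

The approximation $\Phi(x)\sim\phi(x)/|x|$ as $x\to-\infty$ implies $\Phi^{-1}(p)=-\sqrt{2\log(1/p)}+o(1)$ and

$$
\Psi(p)\sim p\exp\Big(-\mu\sqrt{2\log(1/p)}-\mu^2/2\Big)\qquad\text{as }p\downarrow0. \tag{10}
$$

Also $c_{\alpha t+\gamma}\sim c_t/\alpha$ for fixed $\alpha>0$ and $\gamma$. We may therefore work in standardized units, and ignore both the centering at $b$ and the distinction between strict and weak inequalities in tail events.

*Tails of the two estimators.* Let $G(y)=P^{\mu,\theta}(H\le y)=\Psi(2\Phi(y)-1)$, so that $P^{\mu,\theta}(|\hat b_M|>t)=E\,G(|D|/t)$. By (10),

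$$
G(y/t)\sim2\phi(\mu)\,y\,c_t\qquad\text{uniformly for }1/\log t\le y\le\log t.
$$

The event $|D|<1/\log t$ contributes at most $G(1/(t\log t))=o(c_t)$. The event $|D|>\log t$ has probability $o(c_t)$. Hence

$$
P^{\mu,\theta}(|\hat b_M|>t)\sim Kc_t.
$$

Dominated convergence gives $P^{\mu,\theta}(|D/X|>t)\sim K/t$, which proves the first claim. It also gives

$$
p_\theta(t):=P^{0,\theta}(|D/X|\ge t)\sim2\phi(0)\,E|N+\theta|/t.
$$

*Lower bound for $b=0$.* By Lemma 3.1, $P^{0,0}(|\hat b|\ge t)=p_0(t)$. Then (5) and (10) give

$$
P^{\mu,0}(|\hat b|\ge t)\ge\Psi(p_0(t))\sim Kc_t.
$$

*Lower bound for $b>0$.* Fix $t>0$. For $s>0$, apply (1) with radius $s$ at the parameter value $b'=t+s$, $\mu'=\theta/b'$. This gives

$$
P^{\mu',\theta}(\hat b\ge t)\ge P^{\mu',\theta}(t\le D/X\le t+2s).
$$

As $s\to\infty$, $P^{\mu',\theta}\to P^{0,\theta}$ in total variation. Under the limit, $D/X$ is symmetric about zero, so $P^{0,\theta}(\hat b\ge t)\ge p_\theta(t)/2$. By (5) and (10),

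$$
P^{\mu,\theta}(\hat b\ge t)\ge\Psi\big(p_\theta(t)/2\big)\sim Kc_t/2.
$$

The case $b<0$ is the same, using the lower tail. The claim about moments follows because $\int_1^\infty t^\epsilon c_t\,dt=\infty$. ∎

**Proof of Theorem 3.3.** Suppose that $\hat\beta\in\mathcal D$. By Lemma 3.1, $w\ne0$ almost everywhere. Put $W=1/|w(X)|$. Under $P^{0,0}$, the variables $\log|D|-\log W$ and $\log|D|-\log|X|$ have the same law. The characteristic function of $\log|D|$ at $s$ is $2^{is/2}\Gamma((1+is)/2)/\Gamma(1/2)$, where $\Gamma$ is now Euler's gamma function, and it never vanishes. By independence we may cancel it, so $W$ has the law of $|X|$ when $\mu=0$.

(a) The function $1/w$ is nondecreasing and carries the standard normal law to the half-normal law. It therefore equals the quantile transformation between these laws, which is $h$, almost everywhere.

(b) By (5), $P^{\mu,0}(W>y)\le P^{\mu,0}(H>y)$ for each $y>0$, with equality only if the two events agree almost surely. Moreover,

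$$
P^{\mu,0}(|\hat b|\le t)=\int_0^\infty P^{\mu,0}(W>y)\,2t\phi(ty)\,dy,
$$

and the same formula holds for $\hat b_M$ with $H$ in place of $W$. This proves the inequality. Equality forces the events to agree for almost every $y$, and hence $W=H$ almost surely.

(c) By Theorem 2.1, $\hat\beta\in\mathcal D$, so (b) gives $1/w(X)=\pm H$ almost surely. For $b\ne0$ and $y>0$ we have $Q(-y)<Q(y)$, since $|\mu+y|>|\mu-y|$. Thus $EQ(1/w(X))\ge EQ(H)$ requires $w>0$ almost everywhere. ∎

**Proof of Theorem 3.4.** We use the classical link between maximum likelihood and zero-one loss with a shrinking radius. Fix $R\in(0,\epsilon/\sigma_2)$, and let $n(b)=(1,b)'/\sqrt{1+b^2}$. At the parameter values $(\mu,b)$ with $\mu=\pm R/\sqrt{1+b^2}$, the density of $(X,D)$ at $\zeta=(x,d)'$ is

$$
e^{-R^2/2}\,\phi(x)\phi(d)\exp\big(\pm R\,\zeta'n(b)\big).
$$

In case (a), average (1) over the two signs, and set $k=\cosh$ and $S=\mathbb R^2$. In case (b), take the positive sign, multiply the conditional inequality by $P(X>c)$, and set $k=\exp$ and $S=\{x>c\}$. In both cases, integrate over $b\in\mathbb R$ and divide by $2t$. By Tonelli's theorem, the quantity

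$$
\int_S\phi(x)\phi(d)\left\{\frac1{2t}\int_{\hat b(\zeta)-t}^{\hat b(\zeta)+t}k\big(R\,\zeta'n(b)\big)\,db\right\}d\zeta
$$

is at least as large as the same quantity for 2SLS. The term in braces is at most $e^{R\|\zeta\|}$. Letting $t\downarrow0$, dominated convergence gives

$$
\int_S\phi(x)\phi(d)\,k\big(R\,\zeta'n(\hat b(\zeta))\big)\,d\zeta\ \ge\ \int_S\phi(x)\phi(d)\,k\big(R\,\zeta'n(d/x)\big)\,d\zeta.
$$

For $\zeta\in S$ with $x\ne0$, the Cauchy–Schwarz inequality shows that $b\mapsto k(R\,\zeta'n(b))$ has the unique maximizer $b=d/x$. Hence $\hat b(\zeta)=d/x$ for almost every $\zeta\in S$. ∎

## Appendix B: Non-Normal Errors and Estimated Variance

Because (1) compares probabilities, it carries over to large samples without conditions on the moments of the estimators. Fix $\beta$, let $\pi_T>0$, and suppose that

$$
\sqrt T\big(\xi_T-(\pi_T\beta,\pi_T)'\big)\to_dN(0,\Sigma),\qquad\hat\Sigma_T\to_p\Sigma,
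$$

with $\Sigma$ positive definite. Compute both estimators from $(\xi_T,\hat\Sigma_T/T)$, and let

$$
G_T(t)=P(|\hat\beta_M-\beta|\le t)-P(|\hat\beta_{2SLS}-\beta|\le t).
$$

**Theorem B.1.** *Under these assumptions, $\liminf_{T\to\infty}\inf_{t>0}G_T(t)\ge0$. If $\sqrt T\pi_T\to\pi^*\in(0,\infty)$, then $G_T(t)$ has a strictly positive limit for each $t>0$.*

*Proof.* Passing to subsequences, we may assume that $m_T=\sqrt T\pi_T\to\pi^*\in[0,\infty]$. Both estimators are unchanged if computed from $(\sqrt T\xi_T,\hat\Sigma_T)$.

Suppose first that $\pi^*<\infty$. By the continuous mapping theorem, the estimators converge in distribution to their counterparts in the normal model with first stage $\pi^*$. The limits have continuous distribution functions, so $G_T$ converges uniformly. The limit is positive for $\pi^*>0$ by Theorem 2.1. It is zero for $\pi^*=0$, where the two limiting estimators have the same law.

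Suppose next that $\pi^*=\infty$. Then $m_T(\hat\beta_{2SLS}-\beta)\to_dN(0,\sigma_\varepsilon^2)$, and Lemma A.1(d) gives $\hat\beta_M-\hat\beta_{2SLS}=O_p(m_T^{-2})$. The two scaled errors thus have the same continuous limit law, so $\sup_{t>0}|G_T(t)|\to0$. ∎
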